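# Bayesian Deconditional Kernel Mean Embeddings from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Hsu and Ramos (2019) identifies deconditional kernel mean embeddings with posterior predictive means of task transformed Gaussian processes. It also gives the likelihoods, marginal likelihoods and ridge regression counterparts of these models, in weight space and in function space. We prove the whole theorem by applying one quadratic identity twice. The identity is verified by a substitution under which two cross terms cancel. A single argument covers the linear and kernel models, and it assumes neither the Gaussian conditioning formula, nor the Woodbury identity, nor the representer theorem. Gram matrices may be singular throughout.

## 1. Introduction

Suppose that a function $f:\mathcal X\to\mathbb R$ is seen only through noisy values of $g(y)=\mathbb E[f(X)\mid Y=y]$, and that the dependence of $X$ on $Y$ is known only through a separate sample. Hsu and Ramos (2019) introduced the deconditional mean embedding (DME) to estimate $f$ in this situation. Their central result, Theorem 5.3, explains the estimator through a two-stage Bayesian model, the task transformed Gaussian process (TTGP). Their proof works through a chain of Gaussian distributions in weight space and through a second chain in function space. Chau et al. (2021) later reached the same estimator more directly, but from a different model, so their argument does not give the rest of the theorem.

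Our first contribution is a shorter proof of all five parts. The theorem has three kinds of content: Gaussian posteriors and marginals, ridge minimizers, and equalities between weight space and function space formulas. These are usually obtained with three different tools. All three can be read from one identity for the ridge loss. When the target is written in terms of the dual variable of ridge regression, checking that identity takes two lines.

Our second contribution is to dispense with the separate kernel derivation. The model evaluates its functions at finitely many points, and at those points the kernel model is a linear model. This also removes the inverse Gram matrices in the original proof, which do not exist when inputs repeat.

Sections 2 to 4 contain the definitions and statements. Section 5 compares the argument with earlier ones and credits its classical ingredients. Appendices A and B give the proofs in full.

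## 2. Features and Kernels

The data are a transformation set $\{x_i,y_i\}_{i=1}^n$ and a task set $\{\tilde y_j,\tilde z_j\}_{j=1}^m$, whose targets form the vector $\tilde{\mathbf z}$. The inputs are fixed and arbitrary.

We use feature maps $\phi:\mathcal X\to\mathcal F$ and $\psi:\mathcal Y\to\mathcal G$ into real Hilbert spaces. In the *linear* case, $\mathcal F=\mathbb R^p$ and $\mathcal G=\mathbb R^q$. In the *kernel* case, $\mathcal F$ and $\mathcal G$ are the reproducing kernel Hilbert spaces of positive semidefinite kernels $k$ and $\ell$, with $\phi(x)=k(x,\cdot)$ and $\psi(y)=\ell(y,\cdot)$. A superscript $T$ denotes the adjoint, and $a^Tb$ is the inner product.

Let $\Phi$, $\Psi$ and $\tilde\Psi$ have columns $\phi(x_i)$, $\psi(y_i)$ and $\psi(\tilde y_j)$. In both cases put

$$
K=\Phi^T\Phi,\qquad L=\Psi^T\Psi,\qquad \tilde L=\Psi^T\tilde\Psi,\qquad \tilde{\tilde L}=\tilde\Psi^T\tilde\Psi,\qquad \mathbf k(x)=\Phi^T\phi(x).
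$$

For functions $f$ and $g$, write $\mathbf f=(f(x_i))_{i}$, $\mathbf g=(g(y_i))_i$ and $\tilde{\mathbf g}=(g(\tilde y_j))_j$.

## 3. Deconditional Kernel Mean Embeddings

Fix $\lambda,\epsilon>0$ and let

$$A=(L+n\lambda I)^{-1}\tilde L .$$

The empirical conditional mean embedding (Song et al., 2009) estimates the conditional means of $f$ at the points $\tilde y_j$ by $A^T\mathbf f$. The DME goes in the opposite direction. We recall its two forms from Hsu and Ramos (2019, Definitions 4.4 and 4.5).

**Definition 3.1 (Nonparametric DME Estimator).** This is the function $\bar f(x)=\bar{\boldsymbol\alpha}^T\mathbf k(x)$ with

$$\bar{\boldsymbol\alpha}=A(A^TKA+m\epsilon I)^{-1}\tilde{\mathbf z}.$$

**Definition 3.2 (Parametric DME Estimator).** In the linear case, this is the function $\bar f(x)=\bar{\mathbf w}^T\phi(x)$ with

$$\bar{\mathbf w}=(\Phi A_0A_0^T\Phi^T+m\epsilon I)^{-1}\Phi A_0\tilde{\mathbf z},\qquad A_0=\Psi^T(\Psi\Psi^T+n\lambda I)^{-1}\tilde\Psi .$$

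The equalities $A_0=A$ and $\bar{\mathbf w}=\Phi\bar{\boldsymbol\alpha}$ will come out of the proof.

## 4. Task Transformed Gaussian Processes

Section 4.1 states the identity for a single regression. Section 4.2 describes the two-stage models and states the theorem.

### 4.1. Transformed Regression

A *transformed regression* (Murray-Smith and Pearlmutter, 2005) with transformation $M$ and noise covariance $\Sigma$ has likelihood $p(\tilde{\mathbf z}\mid f)=\mathcal N(\tilde{\mathbf z};M^T\mathbf f,\Sigma)$. With a Gaussian prior on the weights of $f$, it is called transformed Bayesian linear regression (TBLR). With a Gaussian process prior on $f$, it is called transformed Bayesian kernel regression (TBKR). The next lemma contains everything we need about such models.

**Lemma 4.1 (Ridge Loss Identity).** *Let $\mathcal H$ be a real Hilbert space, $B:\mathbb R^r\to\mathcal H$ a linear map, $N$ a symmetric positive definite $r\times r$ matrix, and $\tau>0$. Define*

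$$S=\tau^2B^TB+N,\qquad G=\tau^2BS^{-1},\qquad Q=\tau^{-2}I+BN^{-1}B^T,$$

$$J(h,t)=\tau^{-2}\|h\|^2+(t-B^Th)^TN^{-1}(t-B^Th).$$

*Then for all $h\in\mathcal H$ and $t\in\mathbb R^r$,*

$$J(h,t)=t^TS^{-1}t+(h-Gt)^TQ\,(h-Gt).\tag{4.1}$$

*This has three consequences. In (b) and (c), $\mathcal H$ is finite dimensional and $C=Q^{-1}$.*

**(a)** *The unique minimizer of $J(\cdot,t)$ is $Gt$.*

**(b)** *If $h\sim\mathcal N(0,\tau^2I)$ and $t\mid h\sim\mathcal N(B^Th,N)$, then $t\sim\mathcal N(0,S)$ and $h\mid t\sim\mathcal N(Gt,C)$.*

**(c)** *$G=CBN^{-1}$, $\quad C=\tau^2(I-GB^T)$, $\quad S^{-1}=N^{-1}(I-B^TG)$.*

Here $S$ is the function space matrix and $Q$ is the weight space matrix. Both occur in (4.1), which is why one identity gives both views.

### 4.2. Task Transformed Regression

The following models are those of Hsu and Ramos (2019, Section 5.2 and Appendix C).

**Chained losses.** Task transformed linear ridge regression (TTLRR) is the nested problem

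$$
\begin{aligned}
\hat{\mathbf v}[\mathbf w]&=\operatorname*{argmin}_{\mathbf v\in\mathcal G}\ \tfrac1n\|\Phi^T\mathbf w-\Psi^T\mathbf v\|^2+\lambda\|\mathbf v\|^2,\\
\hat{\mathbf w}&=\operatorname*{argmin}_{\mathbf w\in\mathcal F}\ \tfrac1m\|\tilde{\mathbf z}-\tilde\Psi^T\hat{\mathbf v}[\mathbf w]\|^2+\epsilon\|\mathbf w\|^2
\end{aligned}\tag{4.2}
$$

in the linear case. In the kernel case, the same problem is task transformed kernel ridge regression (TTKRR).

**Chained Bayesian models.** Task transformed Bayesian linear regression (TTBLR) takes $f=\mathbf w^T\phi$ and $g=\mathbf v^T\psi$, with priors $\mathbf w\sim\mathcal N(0,\gamma^2I)$ and $\mathbf v\sim\mathcal N(0,\beta^2I)$ for some $\beta,\gamma>0$. Task transformed Bayesian kernel regression (TTBKR), which is the TTGP, has priors $f\sim\mathcal{GP}(0,k)$ and $g\sim\mathcal{GP}(0,\ell)$. For TTBKR we set $\beta=\gamma=1$. Given $\sigma>0$, both models generate the targets in three steps.

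1. Draw $f$ from its prior and form the pseudo-targets $\mathbf z=\mathbf f$.
2. Draw $g$ from its posterior under the likelihood $\mathcal N(\mathbf z;\mathbf g,\sigma^2I)$.
3. Draw $\tilde{\mathbf z}\sim\mathcal N(\tilde{\mathbf g},\sigma^2I)$.

The posterior in step 2 is the prior reweighted by the likelihood, so it is defined for every $\mathbf z$. The predictive mean at $x$ is $\mathbb E[f(x)\mid\tilde{\mathbf z}]$.

The maximum a posteriori (MAP) approximation replaces a posterior by a point mass at its mode. For a Gaussian process, this means the mode of each finite dimensional marginal on its support, which is the mean.

**Theorem 4.2 (Hsu and Ramos, 2019, Theorem 5.3).** *Let $\lambda=\sigma^2/(n\beta^2)$ and $\epsilon=\sigma^2/(m\gamma^2)$.*

**(1)** *TTBLR is the TBLR with*

$$M=\Psi^T\Big(\Psi\Psi^T+\tfrac{\sigma^2}{\beta^2}I\Big)^{-1}\tilde\Psi=A,\qquad \Sigma=\sigma^2\tilde\Psi^T\Big(\Psi\Psi^T+\tfrac{\sigma^2}{\beta^2}I\Big)^{-1}\tilde\Psi+\sigma^2I .$$

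**(2)** *TTBKR is the TBKR with*

$$M=(L+\sigma^2I)^{-1}\tilde L=A,\qquad \Sigma=\tilde{\tilde L}+\sigma^2I-\tilde L^T(L+\sigma^2I)^{-1}\tilde L .$$

**(3)** *With $C=(\Phi A\Sigma^{-1}A^T\Phi^T+\gamma^{-2}I)^{-1}$, the marginal likelihood of TTBLR is*

$$p(\tilde{\mathbf z})=\mathcal N\big(\tilde{\mathbf z};0,[\Sigma^{-1}-\Sigma^{-1}A^T\Phi^TC\Phi A\Sigma^{-1}]^{-1}\big).$$

*That of TTBKR is $p(\tilde{\mathbf z})=\mathcal N(\tilde{\mathbf z};0,A^TKA+\Sigma)$.*

**(4)** *Under the MAP approximation for $g$, both models keep $M=A$ and have $\Sigma=\sigma^2I$. The predictive means of TTBLR and TTBKR are then the parametric and nonparametric DME estimators, respectively. The TTBKR marginal likelihood can then also be written as*

$$p(\tilde{\mathbf z})=\mathcal N\big(\tilde{\mathbf z};0,\sigma^2[I-A^T(KAA^T+\sigma^2I)^{-1}KA]^{-1}\big).$$

**(5)** *Under the MAP approximation for both $g$ and $f$, the two estimates are the unique solutions of the two problems in (4.2). Thus TTBLR reduces to TTLRR, and TTBKR reduces to TTKRR.*

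The proof uses Lemma 4.1 with $(B,N,\tau)=(\Psi,\sigma^2I,\beta)$ for $g$, and with $(B,N,\tau)=(\Phi A,\Sigma,\gamma)$ for $f$. It also shows that $\hat{\mathbf w}=\Phi\bar{\boldsymbol\alpha}$, which equals $\bar{\mathbf w}$ in the linear case. Theorem 5.1 and Lemma 5.2 of Hsu and Ramos are therefore by-products.

## 5. Related Work

The original proof (Hsu and Ramos, 2019, Appendix C) treats the two models separately. Together its derivations contain twelve marginalization integrals, four applications of Bayes' rule, and two noise-free conditionings that involve $L^{-1}$ and $K^{-1}$. The link to the chained losses comes from a further least squares calculation and the Woodbury identity.

The simplest later treatment we know is that of Chau et al. (2021). They let $g$ be the exact conditional mean of a Gaussian process $f$, and prove under integrability assumptions that $g$ is Gaussian. They then apply the Gaussian conditioning formula and substitute an empirical conditional mean operator for the population one. This gives the nonparametric formula in part (4). Their model has no posterior uncertainty in its first stage, so it does not give the covariances in parts (1) to (3). Zhang et al. (2026) take the same route for instrumental variables. Assuming $K$ is invertible, they identify the resulting mean with the estimator of Singh et al. (2019).

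One could also shorten the original proof by quoting standard results: Gaussian conditioning for the distributions, the Woodbury identity to change views, and the representer theorem for the kernel losses. The proof of Lemma 4.1 replaces all three. Table 5.1 summarizes the comparison.

| Argument | Scope | Rests on |
|---|---|---|
| Hsu and Ramos (2019) | Theorem 4.2, by two derivations | Gaussian marginal and conditional formulas, Woodbury identity, ridge solution, $K^{-1}$ and $L^{-1}$ |
| Chau et al. (2021) | Nonparametric mean in (4), for another model | Conditional mean process, population operator, Gaussian conditioning, plug-in estimation |
| This paper | Theorem 4.2, by one derivation | Identity (4.1), the Gaussian density, linear images and independent sums of Gaussians |

*Table 5.1. Routes to the Bayesian interpretation of DMEs.*

The content of Lemma 4.1 is classical, and we claim no novelty for it. Hogg et al. (2020) present the factorization behind (b), deducing it from the determinant lemma and the Woodbury identity. We argue in the opposite order. Obtaining the Woodbury identity from a Gaussian model is an idea found in Lindley and Smith (1972). The minimum value $t^TS^{-1}t$ appears, for isotropic noise, in Zhdanov and Kalnishkan (2011, Theorem 1). The agreement of (a) and (b) goes back to Kimeldorf and Wahba (1970); see Kanagawa et al. (2018).

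The individual devices are also known. Our substitution combines the dual variable of Saunders et al. (1998) with the residual used in the textbook proof of Gaussian conditioning. The passage from Gaussian processes to Gaussian weights is standard (Rasmussen and Williams, 2006, Chapter 2). The last step of Appendix B proves a case of the push-through identity (Henderson and Searle, 1981). What we add is the reduction of the entire theorem to (4.1).

## 6. Conclusion

Each stage of a task transformed model is governed by a ridge loss, and (4.1) splits that loss into two squares. Minimizing the identity gives the chained regressions, exponentiating it gives the posteriors and marginal likelihoods, and comparing its coefficients connects weight space with function space. Together these prove the theorem of Hsu and Ramos for arbitrary kernels and inputs.

## A. Supporting Proofs for Section 4.1

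**Proof of Lemma 4.1.** Since $S$ is positive definite, we can write $t=Sa$ and $h=\tau^2Ba+d$. Then $d=h-Gt$ and $t-B^Th=Na-B^Td$. The two terms of $J$ are

$$
\begin{aligned}
\tau^{-2}\|\tau^2Ba+d\|^2&=\tau^2a^TB^TBa+2a^TB^Td+\tau^{-2}\|d\|^2,\\
(Na-B^Td)^TN^{-1}(Na-B^Td)&=a^TNa-2a^TB^Td+d^TBN^{-1}B^Td .
\end{aligned}
$$

Their sum is $a^TSa+d^TQd$, which is (4.1).

**(a)** This follows from $d^TQd\ge\tau^{-2}\|d\|^2$.

**(b)** The joint density of $(h,t)$ is proportional to $e^{-J/2}$. By (4.1), so is the probability density $\mathcal N(t;0,S)\,\mathcal N(h;Gt,C)$. Hence the two are equal.

**(c)** The terms of (4.1) that are bilinear in $(h,t)$ are $-2h^TBN^{-1}t$ on the left and $-2h^TQGt$ on the right. Thus $G=CBN^{-1}$. The other two formulas are rearrangements of

$$I=CQ=\tau^{-2}C+GB^T,\qquad I=SS^{-1}=B^TG+NS^{-1}.\qquad\blacksquare$$

## B. Supporting Proofs for Section 4.2

**Proof of Theorem 4.2.**

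**Priors.** In the kernel case, fix finitely many query points. Let $\mathbf w$ be a standard Gaussian vector in the finite dimensional span of the features $\phi(x)$, where $x$ ranges over the $x_i$ and the query points. At these points the values $\mathbf w^T\phi(x)$ are jointly Gaussian, with mean zero and covariances $\phi(x)^T\phi(x')=k(x,x')$. They therefore have the prior law of $f$. Represent $g$ at the $y_i$ and $\tilde y_j$ by a vector $\mathbf v$ in the same way.

The model uses no other function values, so we may treat TTBKR as a TTBLR with $\beta=\gamma=1$ and the same Gram matrices. MAP estimates correspond as well, because Gaussian modes are means and so commute with linear maps.

**Posterior for $g$.** Apply Lemma 4.1 with $(B,N,\tau)=(\Psi,\sigma^2I,\beta)$, and mark the resulting objects with a subscript $g$. By (b), $\mathbf v\mid\mathbf z\sim\mathcal N(G_g\mathbf z,C_g)$. Since $n\lambda=\sigma^2/\beta^2$,

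$$
\begin{aligned}
G_g&=\Psi(L+n\lambda I)^{-1}=(\Psi\Psi^T+n\lambda I)^{-1}\Psi,\\
C_g&=\sigma^2(\Psi\Psi^T+n\lambda I)^{-1}=\beta^2\big(I-\Psi(L+n\lambda I)^{-1}\Psi^T\big).
\end{aligned}\tag{B.1}
$$

In each line, the first expression is the definition and the second is from (c). The first line gives $G_g^T\tilde\Psi=A=A_0$.

**Likelihood for $f$.** We have $\mathbf z=\mathbf f$, and $\tilde{\mathbf z}$ is $\tilde\Psi^T\mathbf v$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Hence

$$\tilde{\mathbf z}\mid f\sim\mathcal N(A^T\mathbf f,\Sigma),\qquad \Sigma=\tilde\Psi^TC_g\tilde\Psi+\sigma^2I.\tag{B.2}$$

The first expression for $C_g$ in (B.1) gives **part (1)**. The second, with $\beta=1$, gives **part (2)**. The MAP approximation sets $\mathbf v=G_g\mathbf z$. This keeps the mean in (B.2) and leaves $\Sigma=\sigma^2I$, which is the first claim of part (4).

**Marginal likelihood for $f$.** Either choice of $\Sigma$ is positive definite, and $A^T\mathbf f=(\Phi A)^T\mathbf w$. Apply Lemma 4.1 with $(B,N,\tau)=(\Phi A,\Sigma,\gamma)$. From now on $S$, $G$, $C$ and $J$ refer to this application. By (b) and (c),

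$$\tilde{\mathbf z}\sim\mathcal N(0,S),\qquad S=\gamma^2A^TKA+\Sigma,\qquad S^{-1}=\Sigma^{-1}-\Sigma^{-1}A^T\Phi^TC\Phi A\Sigma^{-1}.$$

This is **part (3)**.

**Predictive mean for $f$.** For the rest of the proof, $\Sigma=\sigma^2I$. By (b), the posterior of $\mathbf w$ has mean and mode $G\tilde{\mathbf z}$. Since $m\epsilon=\sigma^2/\gamma^2$, the definition of $G$ and its expression in (c) give, respectively,

$$
\begin{aligned}
G\tilde{\mathbf z}&=\Phi A(A^TKA+m\epsilon I)^{-1}\tilde{\mathbf z}=\Phi\bar{\boldsymbol\alpha},\\
G\tilde{\mathbf z}&=(\Phi AA^T\Phi^T+m\epsilon I)^{-1}\Phi A\tilde{\mathbf z}=\bar{\mathbf w}.
\end{aligned}
$$

Taking inner products with $\phi(x)$ shows that the predictive means are the two DME estimators. This is the second claim of part (4).

**MAP estimates.** The MAP weights found above are $G_g\Phi^T\mathbf w$ for $g$ given $f$, and $G\tilde{\mathbf z}$ for $f$. Lemma 4.1(a) holds on the full spaces $\mathcal G$ and $\mathcal F$, where $G_g$ and $G$ have the same defining formulas.

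The first objective in (4.2) is $\frac{\sigma^2}{n}J_g(\mathbf v,\Phi^T\mathbf w)$, so its unique minimizer is $\hat{\mathbf v}[\mathbf w]=G_g\Phi^T\mathbf w$. Then $\tilde\Psi^T\hat{\mathbf v}[\mathbf w]=(\Phi A)^T\mathbf w$. The second objective is therefore $\frac{\sigma^2}{m}J(\mathbf w,\tilde{\mathbf z})$, and its unique minimizer is $\hat{\mathbf w}=G\tilde{\mathbf z}$. This is **part (5)**.

**Alternative marginal likelihood.** For TTBKR we have $S=A^TKA+\sigma^2I$. Put $R=KAA^T+\sigma^2I$, so that $A^TR=SA^T$. If $Ru=0$, then $SA^Tu=0$, so $A^Tu=0$, and so $\sigma^2u=Ru=0$. Thus $R$ is invertible and $A^TR^{-1}=S^{-1}A^T$. It follows that

$$I-A^TR^{-1}KA=I-S^{-1}(S-\sigma^2I)=\sigma^2S^{-1}.$$

Hence $S=\sigma^2[I-A^TR^{-1}KA]^{-1}$, which completes **part (4)**. $\blacksquare$
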